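\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\origin}{\mathbf{0}}
\newcommand{\dF}{d_{\cF}}
\newcommand{\dlow}{d_{\mathsf{low}}}
\newcommand{\elow}{e_{\mathsf{low}}}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Decoding Lifted Affine-Invariant Codes\\ by Error Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holzbaur and Polyanskii showed that the lift of an affine-invariant code from $\F_Q^t$ to $\F_Q^m$, $t\le m/2$, can be decoded up to half of an explicit lower bound on its distance, given a decoder for the base code that corrects any number of errors below half the base distance, together with one erasure if that distance is even. This work gives a short proof of their theorem. A single threshold test finds the exact set of errors, and each error is then repaired from one affine subspace. The assumptions and the decoding radius are unchanged, and for even base distance the bound on the running time improves by a factor of $Q^t$.
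\end{abstract}

\section{Introduction}

A polynomial of low degree still has low degree when restricted to a line, and this is the source of the locality of Reed-Muller (RM) codes. The lifted codes of Guo, Kopparty, and Sudan~\cite{GKS} take such a property as their definition: a function on $\F_Q^m$ is a codeword if on every $t$-dimensional affine subspace it is a word of a given base code. Lifting a Reed-Solomon (RS) code in this way can give a much higher rate than that of the corresponding RM code.

It is natural to ask whether a decoder for the base code can be lifted as well. The main theorem of Holzbaur and Polyanskii~\cite[Theorem~1]{HP} answers this for $t\le m/2$ with a deterministic bounded distance (BD) decoder. At each position, their decoder computes one score for every symbol of the alphabet. The scores are defined differently for even and odd base distance, and the analysis bounds them by going through the possible local decoding outcomes before comparing the correct symbol with each rival. In Section~\ref{sec:BD}, we prove the theorem by asking an easier question, namely \emph{whether} the received symbol is wrong. One score per position decides this, by one application of the triangle inequality that is the same for both parities. Once the positions of the errors are known, their values follow from the pigeonhole principle. The separate result of~\cite{HP} on random errors is not considered here.

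Weighting a local decision by the number of corrections behind it goes back to Forney's generalized minimum distance decoding~\cite{Forney} and its adaptation to product codes by Reddy and Robinson~\cite{RR}. The local estimate in our Lemma~\ref{lem:gap} is the standard one from that method. Murad and Fuja~\cite{MF} extended one-step majority-logic decoding~\cite{Massey} to constituent codes that share one symbol. For lifts from lines, Guo and Kopparty~\cite[Theorem~B.1]{GK}, following Ben-Aroya, Efremenko, and Ta-Shma~\cite{BET}, obtained a randomized weighted vote with a slightly smaller decoding radius. Finding error positions before error values is classical in algebraic decoding, and Viderman~\cite{Viderman} decodes expander codes by first finding a superset of the errors. Zhou and Guo~\cite{ZG} apply this approach, as well as weighted bit flipping, to binary Tanner codes on expanders. Our contribution is to show that for lifted codes a threshold test locates the errors exactly, up to the full radius of~\cite{HP}, and that no vote on their values is then needed.

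The test calls the base decoder only once for each affine subspace that it uses. As a result, the running time obtained in~\cite{HP} for odd base distance holds for even base distance too. For example, given an errors-and-erasures RS decoder running in time $q\poly(\log q)$, a $q$-ary lifted RS code of length $n=q^m$, $m\ge2$, is decoded up to the radius of Theorem~\ref{th:BD} in time $(n^2/q)\poly(\log q)$.

\section{Preliminaries}

Let $\F_Q$ be a finite extension of the finite field $\F_q$. A \emph{code} over a finite domain $D$ is a set $\cF\subseteq\{D\to\F_q\}$, which need not be linear. We write $d(f,g)$ for the number of points at which two functions differ, $\dF$ for the least distance between distinct words of $\cF$, and $d(g,\cF)\coloneqq\min_{h\in\cF}d(g,h)$. The restriction of $g$ to $A\subseteq D$ is denoted by $g|_A$. A decoder \emph{recovers $\cF$ from $e$ errors and $r$ erasures} if it returns $f$ whenever its input is obtained from $f\in\cF$ by changing at most $e$ symbols and erasing at most $r$. On other inputs it may return any codeword or report a failure.

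A code $\cF\subseteq\{\F_Q^t\to\F_q\}$ is \emph{affine-invariant} if it is closed under composition with the affine permutations of $\F_Q^t$. We identify each $t$-dimensional affine subspace $A\subseteq\F_Q^m$ with $\F_Q^t$ by a fixed affine bijection. By affine invariance, the condition $f|_A\in\cF$ does not depend on this choice.

\begin{definition}[Lifted Code, {\cite[Definition~1.1]{GKS}}]\label{def:lift}
The \emph{lift} $\cL(\cF)$ of an affine-invariant code $\cF\subseteq\{\F_Q^t\to\F_q\}$ consists of all $f:\F_Q^m\to\F_q$ with $f|_A\in\cF$ for every $t$-dimensional affine subspace $A\subseteq\F_Q^m$.
\end{definition}

In running times, table look-ups, comparisons of symbols, and arithmetic on numbers of $O(\log Q^m)$ bits have unit cost. The subspaces used by the decoder are fixed in advance, as in~\cite{HP}. The running time of a decoder $\fD'$ for $\cF$ is denoted by $T(\fD')$. Since $\fD'$ has to write its output, $T(\fD')\ge Q^t$.

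\section{Bounded Distance Decoding}\label{sec:BD}

In this section we assign to each point a score, which bounds the total number of errors from below if the symbol received at that point is correct. We show that this score is large whenever the symbol is wrong. Within the decoding radius, a threshold therefore separates the two kinds of points.

Throughout, let $1\le t\le m/2$, let $\cF\subseteq\{\F_Q^t\to\F_q\}$ be affine-invariant, and put
\begin{equation}\label{eq:dlow}
\dlow\coloneqq s(\dF-1)+1,\quad
s\coloneqq
\begin{cases}
\frac{Q^m-1}{Q^t-1}, &\text{if } t\mid m,\\
Q^{m-t}, &\text{if } t\nmid m.
\end{cases}
\end{equation}
As in~\cite{HP}, we use a (partial) spread, i.e., $s$ linear subspaces of $\F_Q^m$ of dimension $t$ that pairwise meet only in $\origin$. The standard constructions are as follows. If $t\mid m$, view $\F_Q^m$ as a vector space over $\F_{Q^t}$ and take its one-dimensional subspaces. Otherwise, view it as $U\times K$, where $K=\F_{Q^{m-t}}$ and $U\subseteq K$ is an $\F_Q$-subspace of dimension $t$, and take $\{(u,\lambda u):u\in U\}$ for $\lambda\in K$.

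We call the translates of these subspaces \emph{flats}. There are $sQ^{m-t}$ flats. Every point $\ba$ lies on $s$ of them, and these pairwise meet only in $\ba$.

\begin{definition}\label{def:score}
Let $g:\F_Q^m\to\F_q$. For a flat $A$, put
\[
j_A\coloneqq\min\{d(g|_A,\cF),\ \dF/2\}.
\]
If $j_A<\dF/2$, then $g|_A$ has a unique nearest word in $\cF$, and $A$ \emph{flags} the points at which this word differs from $g$. Otherwise, $A$ flags no point. The \emph{score} of $\ba\in\F_Q^m$ is $C(\ba)\coloneqq\sum_{A\ni\ba}c_A(\ba)$, where the sum is over the flats through $\ba$ and
\[
c_A(\ba)\coloneqq
\begin{cases}
\dF-j_A, &\text{if $A$ flags $\ba$},\\
j_A, &\text{otherwise}.
\end{cases}
\]
\end{definition}

The following lemma provides the separation.

\begin{lemma}\label{lem:gap}
Let $g$ and $C$ be as in Definition~\ref{def:score}, let $f\in\cL(\cF)$, and let $E$ be the set of points at which $f$ and $g$ differ. Then $C(\ba)\le|E|$ for $\ba\notin E$, and $C(\ba)\ge\dlow-|E|$ for $\ba\in E$.
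\end{lemma}

\begin{proof}
Let $A$ be a flat through $\ba$ and $k_A\coloneqq|E\cap A|$. We claim that
\begin{equation}\label{eq:local}
\begin{aligned}
c_A(\ba)&\le k_A &&\text{if }\ba\notin E,\\
c_A(\ba)&\ge \dF-k_A &&\text{if }\ba\in E.
\end{aligned}
\end{equation}
If $k_A<\dF/2$, then the nearest word is $f|_A$. So $j_A=k_A$, the flagged set is $E\cap A$, and \eqref{eq:local} holds with equality. If $k_A\ge\dF/2$, then every word of $\cF$ is at distance at least $\dF-k_A$ from $g|_A$: the word $f|_A$ because $k_A\ge\dF-k_A$, and every other word by the triangle inequality. As also $\dF-k_A\le\dF/2$, we get
\[
\dF-k_A\le j_A\le \dF-j_A\le k_A,
\]
so \eqref{eq:local} holds whether or not $\ba$ is flagged.

Now sum \eqref{eq:local} over the $s$ flats through $\ba$, which are disjoint outside $\ba$. For $\ba\notin E$, this gives $C(\ba)\le|E|$. For $\ba\in E$, we have
\begin{equation}\label{eq:count}
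\sum_{A\ni\ba}k_A\le|E|+s-1,
\end{equation}
and hence $C(\ba)\ge s\dF-(|E|+s-1)=\dlow-|E|$.
\end{proof}

We can now prove \cite[Theorem~1]{HP}. There, the running time is $O(Q^{2m-2t}T(\fD'))$ for odd $\dF$ and $O(Q^{2m-t}T(\fD'))$ for even $\dF$. We obtain the smaller bound in both cases.

\begin{theorem}\label{th:BD}
Let $1\le t\le m/2$ and let $\cF\subseteq\{\F_Q^t\to\F_q\}$ be an affine-invariant code with lift $\cL(\cF)\subseteq\{\F_Q^m\to\F_q\}$. Suppose that $\fD'$ recovers $\cF$ from $e\coloneqq\lfloor\frac{\dF-1}{2}\rfloor$ errors, together with one erasure if $\dF$ is even. Then, with $\dlow$ as in~\eqref{eq:dlow}, the code $\cL(\cF)$ can be recovered from $\elow\coloneqq\lfloor\frac{\dlow-1}{2}\rfloor$ errors in time $O(Q^{2m-2t}T(\fD'))$.
\end{theorem}

\begin{proof}
Let the received word $g$ differ from $f\in\cL(\cF)$ on a set $E$ with $|E|\le\elow$, so that $2|E|\le s(\dF-1)<\dlow$.

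\emph{Locating the errors.} Run $\fD'$ on $g|_A$ for every flat $A$. If it returns a codeword within distance $e$ of $g|_A$, this is the nearest word of Definition~\ref{def:score}. If not, then $j_A=\dF/2$. Thus we can compute all scores, and by Lemma~\ref{lem:gap} we obtain
\[
E=\{\ba\in\F_Q^m:\ C(\ba)>\dlow/2\}.
\]

\emph{Repairing them.} The numbers $k_A=|E\cap A|$ are now known. For each $\ba\in E$, choose a flat $A\ni\ba$ with the smallest $k_A$. By~\eqref{eq:count},
\[
2sk_A<2|E|+2s\le s(\dF+1),
\]
so $2k_A\le\dF$. If $\dF$ is odd, then $g|_A$ has at most $e$ errors. If $\dF$ is even, the same holds after erasing the wrong symbol at $\ba$. In either case, one call of $\fD'$ returns $f|_A$ and hence $f(\ba)$.

\emph{Running time.} Since $s\le2Q^{m-t}$ and $|E|\le Q^m\le Q^{2m-2t}$, the number of calls of $\fD'$ is
\[
sQ^{m-t}+|E|\le3Q^{2m-2t}.
\]
The remaining work is $O(1)$ for each pair of a flat and a point on it, and there are $sQ^{m-t}\cdot Q^t\le2Q^{2m-2t}T(\fD')$ such pairs.
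\end{proof}

\begin{remark}
We close with three comments.
\begin{enumerate}[leftmargin=*]
\item The bound $d_{\cL(\cF)}\ge\dlow$ of \cite{GKS,HP} was not used, and it follows from Lemma~\ref{lem:gap}. Indeed, if $g$ is itself a codeword, then all scores vanish, so $d(f,g)\ge\dlow$ for every codeword $f\ne g$.
\item If $\cF$ is a single parity-check code, then $C(\ba)$ counts the violated checks through $\ba$, and the test is the classical majority rule for orthogonal checks~\cite{Massey}. For odd $\dF$, the score $C(\ba)$ is the one that~\cite{HP} assigns to the received symbol $g(\ba)$, except that an undecodable flat contributes $\dF/2$ in place of $e+1$. The scores of the other $q-1$ symbols are not needed.
\item For even $\dF$, a flat with exactly $\dF/2$ errors may reveal the value of a wrong symbol only after that symbol is erased. The decoder of~\cite{HP} therefore decodes every flat once for each of its $Q^t$ points. To locate the errors, it is enough to know that such a flat is undecodable, and one call shows this for all of its points. This accounts for the saved factor $Q^t$.
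\end{enumerate}
\end{remark}

\end{document}
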